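# Data-based degrees of conditional dependence that vanish on independence: A classification by mutual information and multi-valued dependencies

Claude

*Autonomous unpublished manuscript*

**Keywords:** Approximate independence; Semi-graphoids; Mutual information; Bayesian networks; Multi-valued dependencies; Feature selection

**ABSTRACT**

Approximate Bayesian networks rely on degrees of conditional dependence that obey quantitative versions of the semi-graphoid rules. We determine which such degrees exist, under two assumptions: the degree is computed, for all finite data tables, from the joint distribution of the attributes concerned, and it vanishes under exact probabilistic conditional independence. We prove that every such degree taking arbitrarily small values on dependent statements is a function of two quantities: conditional mutual information, and one bit telling whether the embedded multi-valued dependency holds. We describe exactly which functions occur. Without the condition on small values, the same representation holds outside countably many levels of mutual information. No additivity, continuity or invariance under relabeling is assumed. The classification follows from a complete description of the order that the semi-graphoid rules impose on statements about data tables. Under the two assumptions, it also shows that multi-valued dependencies have only two-valued degrees.

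## 1. Introduction

Conditional independence (CI) seldom holds exactly in data. A Bayesian network (BN) learnt from a table therefore violates its own local assumptions, and one needs to know how far it can violate the statements read from its directed acyclic graph (DAG) by *d*-separation [13]. Ślęzak [17] treated this question through degrees of conditional dependence (CD-degrees) with generalized semi-graphoid properties. He proved the soundness of approximate BNs beyond the degrees defined by entropy or other polymatroids. For polymatroids, approximate implication was later studied by Kenig and Suciu [7] and Kenig [6].

A motivation of [17] was to find alternatives to the information-theoretic model, including ones related to embedded multi-valued dependencies (EMVDs) [3] and rough sets. Candidates are plentiful. One can use total variation, Rényi divergences, kernel or transport distances, or the number of spurious tuples in a join [8]. This raises the converse of the soundness problem: *which measures of dependence are CD-degrees?*

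We answer it for measures that are defined on all data tables through the joint distribution of the attributes concerned, and that vanish under exact probabilistic CI. Measures vanishing on EMVDs satisfy the latter requirement, since probabilistic CI implies the EMVD.

The main contribution (Theorem 1) is ordinal. The semi-graphoid rules say that certain statements are at most as dependent as others, and we find all consequences of these comparisons. If one statement has strictly smaller conditional mutual information than another, the rules force it to be at most as dependent, unless it violates its EMVD while the other does not. This holds even for statements about unrelated tables. Theorem 2 derives the classification of CD-degrees, and Theorem 3 extends the classification to arbitrary finite distributions.

Standard characterizations of information assume an identity from which the logarithm arises. This is additivity for entropy [1] and conditional entropies [14], the chain rule for relative entropy [10], and strong additivity for mutual information [4]. The rules in Theorem 1 involve no arithmetic of degrees. The closest result in form is due to Müller and Pastena [12], who characterize majorization with correlating catalysts by the Shannon and Hartley entropies. To pass from their order to a numerical measure, they use additivity to cancel the catalysts. Our derivations have nothing to cancel. Wakakuwa [18] studies related operations under which conditional mutual information is monotone. For our rules, monotonicity is the easy direction.

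Three devices in the proof come from elsewhere. Random shifts are used as in the one-time pad [15]. One sample is hidden among decoys, as in the convex-split method [2]. Finally, we use Jeffrey's updating rule, whose connection with decreasing relative entropy is studied in [5].

The paper is organized as follows. Sections 2 and 3 introduce exact CI and CD-degrees. Section 4 states Theorem 1, and Sections 5 and 6 prove it. Sections 7 and 8 give the classification. Section 9 contains examples and an application to feature selection. Section 10 concludes.

## 2. Probabilistic and occurrence-based conditional independence

Choosing a row of a data table uniformly turns its attributes into finite-valued random variables with rational joint probabilities. Conversely, every such family of variables comes from a table. Outside Section 8, all distributions are finite and rational unless stated otherwise. We write $XY$ for $X\cup Y$ and $X\perp Y\mid Z$ for probabilistic CI. Logarithms are natural.

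**Definition 1.** A *statement* $t=(X;Y|Z)$ consists of three disjoint, possibly empty, sets of attributes together with their joint distribution $P$. We write $(X;Y)$ if $Z=\emptyset$. Put
$$Q(xyz)=\frac{P(xz)P(yz)}{P(z)},\qquad r_t=\frac PQ\quad\text{on the support of }Q .$$
We call $r_t$ the *ratio* of $t$, and its distribution under $P$ the *spectrum* of $t$. Further,
$$I(t)=\mathbb E_P\log r_t,\qquad \delta(t)=\begin{cases}0&\text{if }P\text{ and }Q\text{ have the same support},\\ 1&\text{otherwise.}\end{cases}$$

Thus $I(t)$ is the conditional mutual information. It vanishes exactly when $P=Q$, that is, when $X\perp Y\mid Z$. The equality $\delta(t)=0$ is the EMVD: whenever $xz$ and $yz$ occur in the table, so does $xyz$. It is equivalent to $\mathbb E_P[1/r_t]=1$. Hence the spectrum determines both $I$ and $\delta$.

**Proposition 1.** *In any table, let $t_1=(X;Y|Z)$, $t_2=(X;W|YZ)$ and $t=(X;YW|Z)$. Then*
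$$I(t)=I(t_1)+I(t_2),\qquad \delta(t)=\max\{\delta(t_1),\delta(t_2)\}.$$
*If one of $t_1,t_2$ has $I=0$, the other has the same spectrum as $t$.*

**Proof.** Since $r_{t_1}=P(x|yz)/P(x|z)$, and similarly for the others, $r_t=r_{t_1}r_{t_2}$ on the support of $P$. This gives the first and last claims.

Let $\partial(z)$ be the set of values of $X$ occurring with $z$. For each occurring $ywz$ we have $\partial(ywz)\subseteq\partial(yz)\subseteq\partial(z)$. The EMVDs for $t_2$ and $t_1$ say, respectively, that the first and the second inclusion is always an equality. The EMVD for $t$ says that both are. □

## 3. Degrees of conditional dependence and approximate Bayesian networks

**Definition 2.** A *CD-degree* is a function $D$ from all statements to $[0,\infty)$ such that, in every table:

- **(D0)** $D(X;Y|Z)=0$ whenever $X\perp Y\mid Z$;
- **(D1)** $D(X;Y|Z)=D(Y;X|Z)$ (symmetry);
- **(D2)** $D(X;Y|Z)\le D(X;YW|Z)$ (decomposition);
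- **(D3)** $D(X;W|YZ)\le D(X;YW|Z)$ (weak union);
- **(D4)** $D(X;YW|Z)\le D(X;Y|Z)+D(X;W|YZ)$ (contraction).

The definition allows $D$ to depend on the actual attribute values, for instance on distances between them. It also allows $D$ to vanish on dependent statements.

Consider a DAG whose nodes are disjoint groups of attributes $B_1,\dots,B_n$, listed in a topological order. Let $\mathrm{pa}_i$ be the union of the parents of $B_i$, and put
$$\varepsilon_i=D\big(B_i;\,(B_1\cdots B_{i-1})\setminus \mathrm{pa}_i\,\big|\,\mathrm{pa}_i\big).$$
We say that *d-separation is sound for $D$* if $D(X;Y|Z)\le\sum_i\varepsilon_i$ whenever $Z$ *d*-separates $X$ from $Y$, for every table and every such DAG.

The forward implication below is the known soundness argument (see [6,17]). The converse shows that (D1)–(D4) are exactly what soundness requires.

**Proposition 2.** *A nonnegative function $D$ satisfying (D0) is a CD-degree if and only if d-separation is sound for it.*

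**Proof.** Let $D$ be a CD-degree and let $Z$ *d*-separate $X$ from $Y$. By the moralization criterion [9], the ancestral set of $XYZ$ splits into $X^*\supseteq X$, $Y^*\supseteq Y$ and $Z$, so that each of its nodes lies, together with its parents, in $X^*Z$ or in $Y^*Z$.

Add the nodes of this set in order. Let $X',Y',Z'$ be the parts of $X^*,Y^*,Z$ added so far, and suppose by symmetry that the next node $B_i$ and its parents lie in $X^*Z$. Then $D(B_i;Y'|X'Z')\le\varepsilon_i$ by (D2) and (D3). By (D1) and (D4),
$$D(X'B_i;Y'|Z')\le D(X';Y'|Z')+\varepsilon_i .$$
If $B_i\subseteq Z$, move it into the condition by (D3). Induction gives $D(X^*;Y^*|Z)\le\sum_i\varepsilon_i$, and decomposition finishes the argument.

Conversely, order four nodes as $Z,Y,W,X$, join the first three completely, and make $Z$ the only parent of $X$. The sum of the local terms is $D(X;YW|Z)$, so soundness gives (D1)–(D3). For (D4), use the order $Z,X,Y,W$ with parent sets $\emptyset,Z,Z,YZ$. □

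## 4. The semi-graphoid order

**Definition 3.** Let $\preceq$ be the least reflexive and transitive relation on statements such that, in every table:

- **(O1)** $(X;Y|Z)\preceq(Y;X|Z)$;
- **(O2)** $(X;Y|Z)\preceq(X;YW|Z)$;
- **(O3)** $(X;W|YZ)\preceq(X;YW|Z)$;
- **(O4)** $(X;YW|Z)\preceq(X;Y|Z)$ if $X\perp W\mid YZ$;
- **(O5)** $(X;YW|Z)\preceq(X;W|YZ)$ if $X\perp Y\mid Z$.

We write $s\sim t$ if $s\preceq t$ and $t\preceq s$.

For every CD-degree, $s\preceq t$ implies $D(s)\le D(t)$. Contraction enters only when one of its premises is exact. The same implication therefore holds if the sum in (D4) is replaced by a maximum, a fuzzy t-conorm, or any other operation with neutral element $0$.

**Theorem 1.** *For statements $s,t$ about data tables, $s\preceq t$ if and only if one of the following holds:*

1. *$s$ and $t$ have the same spectrum;*
2. *$I(s)<I(t)$ and $\delta(s)\le\delta(t)$.*

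Necessity is immediate. The relation described by conditions 1 and 2 is reflexive and transitive. It contains (O1), and it contains (O2)–(O5) by Proposition 1. Sufficiency is proved in Propositions 3 and 4, using the following derived rules.

**Lemma 1.**

- *(a) If $X\perp Y'\mid YZ$, then $(X;Y'|Z)\preceq(X;Y|Z)$. If in addition $Y$ is a function of $Y'Z$, the two statements are equivalent.*
- *(b) If $X\perp W\mid Z$, then $(X;Y|WZ)\sim(X;YW|Z)$.*
- *(c) If $W\perp XY\mid Z$, then $(X;Y|WZ)\sim(X;Y|Z)$.*

**Proof.** For (a), use (O2) and (O4) to get $(X;Y'|Z)\preceq(X;YY'|Z)\preceq(X;Y|Z)$. Under the additional assumption, $Y$ and $Y'$ can exchange roles. Part (b) is (O3) together with (O5). Part (c) follows from (b), (O2) and (O4). □

By (O1), these rules also apply with the first two arguments exchanged. In particular, an invertible recoding of any of the three arguments preserves the equivalence class. For the third argument, apply (c) twice.

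## 5. Statements with the same spectrum

We first find a normal form that forgets how the entries of a joint distribution are arranged in rows and columns.

Let $p$ be a distribution on a finite set $G$. Draw $E$ from $p$ and, independently, a uniformly random permutation $\Pi$ of $G$. Define
$$\langle p\rangle=(\Pi(E);\Pi).$$
The ratio of this statement is $|G|\,p(E)$. Hence $I(\langle p\rangle)=\log|G|-H(p)$, where $H$ is entropy, and $\delta(\langle p\rangle)=1$ exactly when $p$ has a zero entry.

**Lemma 2.**

- *(a) If $E=(E_1,E_2)$ has distribution $p$ on $G=G_1\times G_2$ and both marginals are uniform, then $(E_1;E_2)\sim\langle p\rangle$.*
- *(b) If $p'$ is a mixture of rearrangements of $p$, then $\langle p'\rangle\preceq\langle p\rangle$.*

**Proof.** (a) Regard $G_1$ and $G_2$ as abelian groups. Draw $J$ uniformly from $G$, independently of $E$, and put $S=(S_1,S_2)=J-E$. Then $S$ is uniform and independent of $E$. In particular, $S_1\perp S_2$. Each $E_i$ is uniform and independent of $J$, so also $S_i\perp J$ for $i=1,2$. Lemma 1 gives
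$$
\begin{aligned}
(E_1;E_2)&\sim(E_1;E_2|J)&&\text{by (c)}\\
&\sim(S_1;S_2|J)&&\text{by (a), on both sides}\\
&\sim(S_1;S_2J)&&\text{by (b), as }S_1\perp J\\
&\sim(S_1;J|S_2)&&\text{by (b), as }S_1\perp S_2\\
&\sim(J;S)&&\text{by symmetry and (b), as }J\perp S_2 .
\end{aligned}
$$

Now draw $R$, independently of $(E,S)$, uniformly from the permutations of $G$ that fix $0$. Define $\Pi(e)=R(S+e)$. The map $(R,S)\mapsto\Pi$ is a bijection onto all permutations of $G$, with inverse given by $S=-\Pi^{-1}(0)$ and $R(e)=\Pi(e-S)$. Thus $\Pi$ is uniform and independent of $E$. Moreover, $\Pi(E)=R(J)$, which is uniform given $R$. Lemma 1(c), (a), (b) and (a), in this order, give
$$(J;S)\sim(J;S|R)\sim(R(J);S|R)\sim(R(J);SR)\sim(\Pi(E);\Pi).$$

(b) Choose a random permutation $\rho$, independent of $(E,\Pi)$, such that $E'=\rho(E)$ has distribution $p'$. Then $\Pi'=\Pi\circ\rho^{-1}$ is uniform and independent of $E'$, and $\Pi'(E')=\Pi(E)$. Since $\Pi(E)\perp\Pi'\mid\Pi$, Lemma 1(a) applies. □

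**Proposition 3.** *Statements with the same spectrum are equivalent.*

**Proof.** Let $t=(X;Y|Z)$, and let $m$ be a common denominator of all $P(z)$, $P(x|z)$ and $P(y|z)$. Partition $[m]=\{1,\dots,m\}$ into sets $W_z$ of sizes $mP(z)$. For each $z$, take two further partitions of $[m]$: one into sets $U_{xz}$ of sizes $mP(x|z)$, and one into sets $V_{yz}$ of sizes $mP(y|z)$.

Given $XYZ=xyz$, draw $(U,V,W)$ uniformly from the box $U_{xz}\times V_{yz}\times W_z$. Then $W$ determines $Z$, $UW$ determines $X$, and $VW$ determines $Y$. Also,
$$W\perp XY\mid Z,\qquad V\perp X\mid YW,\qquad U\perp V\mid XW .$$
The pair $(U,W)$ is uniform on $[m]^2$, because $P(xz)/(|U_{xz}||W_z|)=m^{-2}$. The same holds for $(V,W)$. Lemmas 1 and 2(a) now give
$$t\sim(X;Y|ZW)\sim(X;Y|W)\sim(X;V|W)\sim(U;V|W)\sim(U;VW)\sim\langle p\rangle,$$
where $p$ is the distribution of $(U,V,W)$ on $[m]^3$.

The boxes partition $[m]^3$. The box of $xyz$ has $m^3Q(xyz)$ points, and $p=r_t(xyz)/m^3$ on it. For $a>0$, the number of entries of $p$ equal to $a/m^3$ is therefore
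$$m^3Q(r_t=a)=m^3P(r_t=a)/a .$$
All remaining entries are zero. So the spectrum and $m$ determine $p$ up to rearrangement. For two statements with the same spectrum, choose a common $m$ and apply Lemma 2(b) in both directions. □

## 6. Statements with different mutual information

A *pair* $(P,Q)$ consists of two distributions on a finite set $\Omega$ such that $Q>0$ wherever $P>0$. Its *spectrum* is the distribution of $P/Q$ under $P$, and its relative entropy is $K(P,Q)=\mathbb E_P\log(P/Q)$.

For a map $\kappa$ on $\Omega$, let $\kappa P$ and $\kappa Q$ denote the image distributions. On the support of $Q$, put
$$Q^\kappa(\omega)=Q(\omega)\,\frac{(\kappa P)(\kappa(\omega))}{(\kappa Q)(\kappa(\omega))}.$$
This is Jeffrey's update. It keeps the conditional distributions of $Q$ given $\kappa$ and takes the distribution of $\kappa$ from $P$.

**Lemma 3.** *The spectrum of every pair is the spectrum of some statement. Denote such a statement by $[P,Q]$; by Proposition 3 it is unique up to equivalence. For every map $\kappa$,*
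$$[\kappa P,\kappa Q]\preceq[P,Q],\tag{1}$$
$$[P,Q^\kappa]\preceq[P,Q].\tag{2}$$
*Relation (1) also holds for random maps with rational transition probabilities.*

**Proof.** Delete the points where $Q=0$. Put $r=P/Q$ and $r'=\kappa P/\kappa Q$. Choose $N$ so that all $NQ(\omega)$ are integers. Let $\mathcal T\subseteq\Omega^N$ consist of the sequences in which each $\omega$ occurs exactly $NQ(\omega)$ times. Define a position $J$ and a sequence $T$ by
$$\Pr(J=j,\,T=\tau)=\frac{r(\tau_j)}{N|\mathcal T|},\qquad j\in[N],\ \tau\in\mathcal T .$$
Since $\sum_jr(\tau_j)=N$, this is a distribution and $T$ is uniform. For fixed $j$, the entry $T_j$ has distribution $Q$. It follows that $J$ is uniform and that $T_J$ has distribution $P$. The ratio of $(J;T)$ is $r(T_J)$, so this statement has the required spectrum.

Let $T'$ be obtained by applying $\kappa$ to each entry of $T$. Given $T'=\tau'$, the distribution of $T$ is invariant under permutations of positions with equal entries of $\tau'$. Hence $T_j$ has conditional distribution $Q(\,\cdot\mid\kappa=\tau'_j)$, and
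$$\Pr(J=j\mid T'=\tau')=\tfrac1N\,\mathbb E[r(T_j)\mid T'=\tau']=\tfrac1N\,r'(\tau'_j).$$
Thus $(J;T')$ has ratio $r'(\kappa(T_J))$, while $(J;T|T')$ has ratio
$$r(T_J)/r'(\kappa(T_J))=(P/Q^\kappa)(T_J).$$
These two statements represent the left sides of (1) and (2). By (O2) and (O3), both lie below $(J;T'T)\sim(J;T)$.

Finally, for a random map with transition probabilities $k(c|\omega)$, the *extended pair* $\big(P(\omega)k(c|\omega),\,Q(\omega)k(c|\omega)\big)$ has the spectrum of $(P,Q)$. Apply (1) to its projection onto $c$. □

The next lemma permits any small change of $Q$ that lowers the relative entropy by at least the square of its size.

**Lemma 4.** *Let $(P,Q)$ and $(P,\widetilde Q)$ be pairs with $Q,\widetilde Q>0$ on $\Omega$. Put $\xi=\widetilde Q/Q-1$ and $M=\max|\xi|$. If*
$$K(P,Q)-K(P,\widetilde Q)\ge M^2,$$
*then $[P,\widetilde Q]\preceq[P,Q]$.*

**Proof.** We may assume $M>0$. We have $\mathbb E_Q\xi=0$ and
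$$\beta:=\mathbb E_P\xi\ \ge\ \mathbb E_P\log(1+\xi)=K(P,Q)-K(P,\widetilde Q)\ \ge\ M^2 .$$
So $\lambda=M^2/\beta$ is a rational number in $(0,1]$. Consider the random map with outputs $0,+,-$ and probabilities
$$k(0|\omega)=1-\lambda,\qquad k(\pm|\omega)=\frac\lambda2\Big(1\pm\frac{\xi(\omega)}M\Big).$$
The output $\pm$ has probability $\lambda/2$ under $Q$ and $\frac\lambda2(1\pm\beta/M)$ under $P$. The output $0$ has the same probability under both.

Apply (2) to the extended pair, with $\kappa$ the output. Then discard the output by (1). The first distribution of the resulting pair is $P$, and the second is
$$Q\cdot\Big[1-\lambda+\frac\lambda2\Big(1+\frac\xi M\Big)\Big(1+\frac\beta M\Big)+\frac\lambda2\Big(1-\frac\xi M\Big)\Big(1-\frac\beta M\Big)\Big]=Q\cdot\Big(1+\frac{\lambda\beta}{M^2}\,\xi\Big)=\widetilde Q .\qquad\square$$

**Proposition 4.** *If $I(s)<I(t)$ and $\delta(s)\le\delta(t)$, then $s\preceq t$.*

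**Proof.** Let $(P,Q)$ and $(P',Q')$ be the pairs attached to $t$ and $s$ by Definition 1. Take the supports of $Q$ and $Q'$ as their underlying sets $\Omega$ and $\Omega'$. By Proposition 3, it suffices to prove $[P',Q']\preceq[P,Q]$. We shall transfer relative entropy gradually from the first factor of $\Omega\times\Omega'$ to the second.

For real $a,b\in[0,1]$, put
$$Q_a=aQ+(1-a)P,\qquad Q'_b=bQ'+(1-b)P',$$
$$f(a)=K(P,Q_a),\qquad g(b)=K(P',Q'_b).$$
Both functions are smooth, convex and nonnegative on $[0,1]$, and vanish at $0$. Hence they are nondecreasing, with $f(1)=I(t)$ and $g(1)=I(s)$. Since $P\ne Q$, we have $f'(a)\ge f(a)/a>0$ for $a>0$. Also,
$$K(P\otimes P',\,Q_a\otimes Q'_b)=f(a)+g(b).$$

*Step 1: a starting point.* We find rational $a_0\in(0,1]$ and $b_0\in[0,1)$ such that
$$f(a_0)>I(s),\qquad Q'_{b_0}>0\text{ on }\Omega',\qquad [P\otimes P',\,Q_{a_0}\otimes Q'_{b_0}]\preceq[P,Q].\tag{3}$$
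If $\delta(s)=0$, then $P'>0$ on $\Omega'$. Take $a_0=1$ and $b_0=0$, which leaves the spectrum unchanged.

If $\delta(s)=1$, then $\delta(t)=1$. The set $\Omega_0=\{\omega:P(\omega)=0\}$ therefore has mass $q=Q(\Omega_0)>0$. Choose a rational $a_0<1$ with $f(a_0)>I(s)$, and define a measure of total mass $1-q$ by
$$\mu=a_0\,Q\,\mathbf 1_{\Omega\setminus\Omega_0}+(1-a_0)(1-q)P .$$
At every point of $\Omega$ we have $\mu<Q_{a_0}$. Hence $\mu\le(1-b_0)Q_{a_0}$ for a small rational $b_0>0$. Since $Q'_{b_0}\ge(1-b_0)P'$, the measure
$$\nu=Q_{a_0}\otimes Q'_{b_0}-\mu\otimes P'$$
is nonnegative. Its total mass is $q$.

Define a random map from $\Omega$ to $\Omega\times\Omega'$ as follows. For $\omega\in\Omega_0$, its output has distribution $\nu/q$. For other $\omega$, its output has distribution $(a_0\mathbf 1_{\{\omega\}}+(1-a_0)P)\otimes P'$. This map sends $P$ to $P\otimes P'$, and $Q$ to $\mu\otimes P'+\nu=Q_{a_0}\otimes Q'_{b_0}$. Lemma 3 gives (3).

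*Step 2: a descending path.* Let $\eta=(f(a_0)-I(s))/2>0$. For $b\in[b_0,1]$, define $a(b)$ by
$$f(a(b))+g(b)=f(a_0)+g(b_0)-\eta\,(b-b_0).\tag{4}$$
The value required of $f$ lies in $[\eta,f(a_0)]$. So $a(b)$ is well defined, positive and smooth, and $a(b_0)=a_0$.

The distributions $R_b=Q_{a(b)}\otimes Q'_b$ are strictly positive for all $b\in[b_0,1]$. By compactness, there is $L>0$ such that
$$\max|R_{b'}/R_b-1|\le L|b'-b|\qquad\text{for all }b,b'\in[b_0,1].$$

*Step 3: small rational steps.* Divide $[b_0,1]$ into equal intervals of length $h<\eta/L^2$. By (4), each step decreases $K(P\otimes P',R_b)$ by $\eta h>(Lh)^2$. Thus the inequality required in Lemma 4 holds strictly at every step.

These finitely many strict inequalities remain true when the numbers $a(b)$ at the division points $b>b_0$ are replaced by sufficiently close rationals in $(0,1]$. Repeated use of Lemma 4, together with (3), yields
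$$[P\otimes P',\,Q_a\otimes Q']\preceq[P,Q]$$
for some rational $a>0$. Projecting onto $\Omega'$ by (1) gives $[P',Q']\preceq[P,Q]$. □

This completes the proof of Theorem 1.

## 7. Classification of the degrees

Call a CD-degree *graded* if $\inf\{D(t):I(t)>0\}=0$. If $D$ is not graded, then for all small $\varepsilon$ the condition $D(t)\le\varepsilon$ is just exact probabilistic CI.

Call two nondecreasing functions $\varphi_0,\varphi_1:(0,\infty)\to[0,\infty)$ *admissible* if
$$\varphi_0\le\varphi_1\qquad\text{and}\qquad\varphi_j(a+b)\le\varphi_j(a)+\varphi_0(b)\quad\text{for }j=0,1\text{ and }a,b>0.\tag{5}$$

**Theorem 2.**

*(a) The graded CD-degrees are exactly the functions*
$$D(t)=\begin{cases}0&\text{if }I(t)=0,\\ \varphi_{\delta(t)}(I(t))&\text{if }I(t)>0,\end{cases}\tag{6}$$
*where $\varphi_0,\varphi_1$ are admissible and $\varphi_0(0+)=0$. Such functions $\varphi_0,\varphi_1$ are continuous.*

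*(b) Any admissible $\varphi_0,\varphi_1$ define a CD-degree by (6). Conversely, for every CD-degree there are admissible $\varphi_0,\varphi_1$ such that*
$$\varphi_{\delta(t)}(I(t)-)\le D(t)\le\varphi_{\delta(t)}(I(t))\qquad\text{whenever }I(t)>0.\tag{7}$$
*In particular, (6) holds outside countably many values of $I$.*

**Proof.** We use two constructions. The *product* of $s=(X;Y|Z)$ and $t=(X';Y'|Z')$ is $s\otimes t=(XX';YY'|ZZ')$, with the two triples independent. It adds the values of $I$ and takes the maximum of the values of $\delta$. By (D4) and Lemma 1,
$$D(s\otimes t)\le D(XX';Y|ZZ')+D(XX';Y'|YZZ')=D(s)+D(t).\tag{8}$$
A *mixture* of two statements chooses between them by a coin whose outcome is included in the condition. Write $\lambda t$ for the mixture of $t$, with weight $\lambda\in(0,1]$, and a statement with constant attributes. Then $I(\lambda t)=\lambda I(t)$ and $\delta(\lambda t)=\delta(t)$.

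A fair bit and a noisy copy of it give a statement with $I>0$ and $\delta=0$. An exact copy gives $\delta=1$. Products and mixtures then show that, for each value of $\delta$, the values of $I$ are dense in $(0,\infty)$.

Given a CD-degree $D$, define the finite nondecreasing functions
$$\varphi_j(a)=\inf\{D(s):\delta(s)=j,\ I(s)>a\}.$$
The first inequality in (7) follows from this definition, and the second from Proposition 4.

If $\delta(s)=1$ and $I(s)>a$, choose $s'$ with $\delta(s')=0$ and $a<I(s')<I(s)$. Then $D(s')\le D(s)$ by Proposition 4, which proves $\varphi_0\le\varphi_1$. For the rest of (5), apply (8) with $\delta(s)=j$, $I(s)>a$, $\delta(t)=0$ and $I(t)>b$, and take infima.

Conversely, define $D$ by (6) from admissible functions. Properties (D0) and (D1) are clear, and (D2) and (D3) follow from Proposition 1. For (D4), use the notation of that proposition. If $I(t_1)$ or $I(t_2)$ is zero, equality holds. Otherwise suppose, exchanging the roles of $t_1,t_2$ if necessary, that $\delta(t)=\delta(t_1)=j$. By (5),
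$$D(t)\le\varphi_j(I(t_1))+\varphi_0(I(t_2))\le D(t_1)+D(t_2).$$
This proves (b).

By (7) and density, $\inf\{D(t):I(t)>0\}=\varphi_0(0+)$. If this number is zero, the inequalities $0\le\varphi_j(a+b)-\varphi_j(a)\le\varphi_0(b)$ make both functions continuous. Then (7) becomes (6), which proves (a). □

**Corollary 1.** *Let $D$ be a CD-degree.*

- *(a) Suppose $D$ takes arbitrarily small values on statements that violate their EMVD. This holds, in particular, if $D$ is continuous in the distribution for fixed value sets. Then $D=\varphi(I)$, where $\varphi$ is continuous, nondecreasing and subadditive, and $\varphi(0)=0$.*
- *(b) Suppose $D$ is additive over products, or satisfies (D4) with equality, or satisfies $D(X;Y|Z)=\sum_zP(z)D(t_z)$, where $t_z$ is $(X;Y)$ under $P(\,\cdot\,|z)$. Then $D=cI$ for a constant $c\ge0$.*
- *(c) Suppose $D$ vanishes whenever the EMVD holds. Then $D=c\,\delta$ for a constant $c\ge0$.*

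**Proof.** (a) By (7), $\varphi_1(0+)=0$. Letting $a\to0$ in (5) gives $\varphi_1\le\varphi_0$, and Theorem 2(a) applies. For continuous $D$, the hypothesis follows by taking binary $X=Y$ with $P(X=1)\to0$.

(b) Equality in (D4) gives equality in (8), so the second case reduces to the first. Assume additivity, and let $s,t$ have positive $I$ and equal $\delta$. Applied to powers of $s$ and $t$, Proposition 4 shows that $kI(s)<lI(t)$ implies $kD(s)\le lD(t)$ for positive integers $k,l$. Hence $D/I$ equals a constant $c_j$ on the dependent statements with $\delta=j$. A product of one statement of each kind has $\delta=1$, which forces $c_0=c_1$. In the third case $D(\lambda t)=\lambda D(t)$, and the same argument works with mixtures in place of products.

(c) Here $\varphi_0=0$, so $D$ is graded. By (5) and monotonicity, $\varphi_1$ is constant. □

## 8. Arbitrary finite distributions

The classification does not depend on the rationality of empirical frequencies.

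**Theorem 3.** *Allow arbitrary real probabilities on finite sets in Definitions 1–3. Then Proposition 4, Theorem 2 and Corollary 1 remain true.*

**Proof.** Proposition 1, Lemmas 1 and 2, and the necessity part of Theorem 1 did not use rationality. Beyond these, Section 7 used only Proposition 4. It is therefore enough to show that every statement $t$ has rational bounds $t^-\preceq t\preceq t^+$ with the same $\delta$ and with $I$ arbitrarily close to $I(t)$. Proposition 4 then follows from $s\preceq s^+\preceq t^-\preceq t$.

*Removing the condition.* If $I(t)=0$, Lemma 1 gives $t\sim(\emptyset;\emptyset)$. Otherwise, for each $z$, partition $[0,1)$ into intervals of lengths $P(x|z)$. Given $XYZ=xyz$, draw a uniform point from the interval of $xz$. Let $U$ be its cell in the common refinement of these partitions. Then $U\perp Z$, $U\perp Y\mid XZ$, and $UZ$ determines $X$. Hence $t\sim(U;Y|Z)\sim(U;YZ)$, and we may assume $t=(X;Y)$.

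*Rounding the normal form.* A distribution $p'$ is a mixture of rearrangements of $p$ if and only if, for every $k$, the sum of its $k$ largest entries is at most the corresponding sum for $p$ [11]. Moving a nonuniform vector along the line towards the uniform vector strictly decreases all these sums except the total. Moving it away strictly increases them. There is then room for a rational perturbation, so Lemma 2(b) gives two facts:

- (i) Every $p$ has an arbitrarily close rational $p^-$ with the same support and $\langle p^-\rangle\preceq\langle p\rangle$.
- (ii) Every positive $p$ has an arbitrarily close positive rational $p^+$ with $\langle p\rangle\preceq\langle p^+\rangle$.

For (i), work on the support of $p$. In both cases, a vector that is uniform on its support is already rational.

Now represent the occurring values of $X$ by intervals of lengths $P(x)$ partitioning $[0,1)$, and do the same for $Y$. Cut $[0,1)$ into $N$ equal cells. Let $n_x$ and $n_y$ count the cells contained in the intervals of $x$ and $y$. Then $n_x/N\to P(x)$ and $n_y/N\to P(y)$.

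*Lower bound.* Draw independent uniform points from the intervals of $X$ and $Y$, and let $E_1,E_2$ be their cells. Both marginals are uniform, and $(E_1;E_2)\preceq t$ by Lemma 1(a). The cells identify $X$ and $Y$ except with probability $O(1/N)$, so $I(E_1;E_2)\to I(t)$. For large $N$, a zero of $P(xy)$ produces a zero in the distribution of the cells, so $\delta$ is preserved. Apply Lemma 2(a) and (i).

*Upper bound when $\delta(t)=0$.* For cells $u,v$ contained in the intervals of $x,y$, respectively, put
$$p(u,v)=\frac1{N^2}+\frac{P(xy)-P(x)P(y)}{n_xn_y}.$$
For all other pairs of cells, put $p(u,v)=1/N^2$. Both marginals are uniform. On pairs of the first kind, $N^2p\to r_t(xy)>0$. So $p$ is positive for large $N$, and its mutual information tends to $I(t)$.

Drawing independent uniform points in the two cells and reading off their intervals produces exactly $P$. Thus $t\preceq\langle p\rangle$ by Lemmas 1(a) and 2(a). Apply (ii).

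*Upper bound when $\delta(t)=1$.* Choose a nonnegative rational array $P^0\le P$, close to $P$, with total mass $\lambda<1$. Identify the values of $Y$ with a cyclic group $C$. Let $(A,B)$ equal $((0,x),(0,y))$ with probability $P^0(xy)$, and $((1,c),(1,c))$ with probability $(1-\lambda)/|C|$ for each $c\in C$. The statement $t^+=(A;B)$ is rational and has $\delta=1$. Its mutual information tends to $I(t)$ as $P^0\to P$.

Generate $(X,M)$ from $A$ as follows. If $A=(0,x)$, set $X=x$ and draw $M$ uniformly from $C$. If $A=(1,c)$, draw $(X,Y^*)$ from $(P-P^0)/(1-\lambda)$ and set $M=Y^*+c$. Finally, put $Y=y$ if $B=(0,y)$, and $Y=M-c$ if $B=(1,c)$.

Then $(X,Y)$ has distribution $P$, and $M\perp X$. Lemma 1 and weak union give
$$t\preceq(X;BM)\sim(X;B|M)\preceq(XM;B)\preceq(A;B).\qquad\square$$

## 9. Examples related to feature selection and to the assumptions

**Example 1 (approximate reducts).** Let $d$ be a decision attribute and $A$ a set of features. An $\varepsilon$-reduct for $D$ is a minimal $B\subseteq A$ such that $D(d;A\setminus B|B)\le\varepsilon$. For this statement, $I=H(d|B)-H(d|A)$. The equality $\delta=0$ says that $B$ preserves the rough-set generalized decision, that is, the set of decision values occurring with each object's feature values.

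Let $D$ be a graded CD-degree, and put $\theta_j=\sup\{a:\varphi_j(a)\le\varepsilon\}$, with $\sup\emptyset=0$. By Theorem 2(a), the condition on $B$ becomes
$$H(d|B)-H(d|A)\le\begin{cases}\theta_0&\text{if }B\text{ preserves the generalized decision},\\ \theta_1&\text{otherwise.}\end{cases}$$
The thresholds $0\le\theta_1\le\theta_0\le\infty$ do not depend on the table. For continuous $D$ they coincide. Every continuous CD-degree therefore yields the approximate entropy reducts of [16], up to a change of threshold.

**Example 2 (violations of an EMVD).** The number and the fraction of spurious tuples vanish on EMVDs and take more than one positive value. By Corollary 1(c) and Proposition 2, *d*-separation is not sound for them in the sense of Section 3. Neither is it sound for any other function of statements with these two properties.

For the remaining examples, let $e_k$ be the statement in which $X=Y$ is uniform on $k\ge2$ values. Then $I(\lambda e_k)=\lambda\log k$ and $\delta(\lambda e_k)=1$.

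**Example 3 (each axiom is needed).** Theorem 1 gives $\frac14e_4\preceq e_2\preceq\frac12e_8$. Each function below satisfies four of the five axioms and reverses one of these comparisons.

| Axiom omitted | Function | Reversed comparison |
|---|---|---|
| (D0) | Probability that two independently drawn rows agree on $Z$ and differ on both $X$ and $Y$ | $\frac12$ at $e_2$, $\frac7{32}$ at $\frac12e_8$ |
| (D1) | Decrease of the least error probability of guessing $X$ when $Y$ is added to $Z$ | $\frac12$ at $e_2$, $\frac7{16}$ at $\frac12e_8$ |
| (D2) | $0$ under CI, otherwise $1+1/n$, where $n$ counts the occurring vectors $xyz$ | $\frac32$ at $e_2$, $\frac{10}9$ at $\frac12e_8$ |
| (D3) | Total variation distance between $P$ and $Q$ | $\frac12$ at $e_2$, $\frac7{16}$ at $\frac12e_8$ |
| (D4) | Largest logarithm of the rank of a matrix $(P(xyz))_{x,y}$ | $\log4$ at $\frac14e_4$, $\log2$ at $e_2$ |

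The first two functions are nonnegative and satisfy (D4) with equality, which gives (D2) and (D3). For the third, $n$ is unchanged by weak union and cannot grow under decomposition, which gives (D3) and (D4). For the fourth, (D2) follows by marginalization and (D4) by the triangle inequality. For the fifth, summing or selecting columns cannot increase rank.

**Example 4 (exceptional levels occur).** Put $D=0$ for $I=0$, $D=1$ for $0<I<\log2$, and $D=2$ for $I>\log2$. On the level $I=\log2$, let $D$ be any function of the spectrum with values in $[1,2]$. Proposition 1 shows that $D$ is a CD-degree. It can distinguish $e_2$ from $\frac12e_4$, although they have the same $I$ and $\delta$. Thus (7) cannot be replaced by (6) for all degrees that are not graded.

## 10. Conclusions

We described completely the order that the semi-graphoid rules induce on statements about data tables. Among measures that are defined for all joint distributions of finite tables and vanish under probabilistic CI, the graded ones supporting approximate BNs are exactly those of Theorem 2(a). They depend only on conditional mutual information and on the validity of the EMVD.

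A different graded model must give up one of these requirements. It may assign positive dependence to independent data, as the discernibility measure in the first row of Example 3 does. It may depend on more than the joint distribution, or accept a loss in the semi-graphoid inequalities. It may also be restricted to attributes with a bounded number of values. Our derivations use auxiliary attributes with large value sets, so they leave that case open.
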